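# Dynamic Pricing with an Irrelevant Time Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells a product over $T$ periods and knows neither the intercept nor the slope of its linear demand curve. Greedy iterated least squares (GILS) refits the curve in every period and charges the price that is optimal for the fit. This policy suffers from incomplete learning, and the standard remedies force price dispersion throughout the horizon. Qiang and Bayati (2016) suggested that irrelevant covariates can replace forced dispersion, but their analysis needs an informative incumbent price.

We prove that one irrelevant covariate suffices in the classical problem, which has no incumbent price. The covariate is the date. After an initial price test whose length does not depend on $T$, GILS with a linear time trend in its regression has regret $\sqrt T(\log T)^{O(1)}$ at all horizons simultaneously, with probability as close to one as desired. This is the minimax rate up to logarithms. The true trend coefficient is zero and the policy is deterministic. Without the trend, the same test is followed by nearly linear regret.

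*Key words:* dynamic pricing, incomplete learning, certainty equivalence, irrelevant covariates

## 1. Introduction

A seller who does not know her demand curve has an obvious policy available. She can regress past sales on past prices and charge the price that maximizes fitted revenue. It has been known since Lai and Robbins (1982) that such rules can fail. Prices settle down, the data stop revealing the slope, and a wrong estimate confirms itself. The policies of den Boer and Zwart (2014) and Keskin and Zeevi (2014) therefore override the greedy price whenever dispersion falls below a growing target.

Qiang and Bayati (2016) proposed another remedy: keep the greedy rule, but add covariates to the regression, even ones as useless as astrology reports. Their theorem assumes that expected demand at an incumbent price is known. It also assumes that this price is bounded away from the optimal base price for every admissible slope. Every greedy price is then informative even when there are no covariates, so the theorem does not isolate the effect of irrelevant ones. It leaves open whether an irrelevant covariate can make GILS rate-optimal when the intercept is unknown.

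*We show that a linear time trend does this, up to logarithmic factors.* After a price test of fixed length, the seller regresses demand on a constant, the price and the date, and always acts greedily. The trend contributes no randomness and carries no information. It works by making the self-confirming states unstable. The resulting feedback produces cumulative price dispersion of order $\sqrt t$, up to logarithms, which is the amount that designed policies impose by hand.

### 1.1. Organization of the paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and explains the mechanism. Section 5 concludes. The proofs are in Appendix A.

## 2. Related Literature

Incomplete learning under least squares was established by Lai and Robbins (1982) and, for pricing, by den Boer and Zwart (2014). Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) identified $\sqrt T$ as the minimax order of regret, using policies whose experiments continue as the horizon grows. Keskin and Zeevi (2018) showed that certainty equivalence can avoid incomplete learning when the true parameter drifts. In our model nothing drifts, and the trend exists only in the seller's regression.

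Greedy policies are also known to succeed when the environment supplies identification. It may come from an incumbent price (Qiang and Bayati 2016), from offline data collected away from the optimum (Bu et al. 2019), or from diverse contexts (Kannan et al. 2018, Bastani et al. 2021). For finite models, Slivkins et al. (2025) show that greedy succeeds exactly when no wrong model is self-confirming. Our problem has a continuum of such models, and adding a trend removes none of them. In adaptive control, Liu (2026) proves that the least squares self-tuning regulator generates logarithmically growing information without probing. Pricing at the optimal rate requires growth of order $\sqrt t$.

The alternation of quiet and active phases in our analysis resembles bursting in adaptive control (Anderson 1985) and escape dynamics in macroeconomic learning (Cho et al. 2002). We borrow three devices. The Lyapunov function in Lemma 1, a log-norm with an angular correction, follows Khasminskii (1967). Lemma 5 uses the standard symmetrization inequality for concentration functions. The monitoring in Corollary 1 is in the spirit of the Greedy-First policy of Bastani et al. (2021).

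## 3. Problem Formulation

### 3.1. Model Setting

In period $t$ the seller chooses $p_t\in[\underline p,\overline p]\subset(0,\infty)$ and observes
$$D_t=\alpha+\beta p_t+\varepsilon_t,$$
where the shocks are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The unknown pair $(\alpha,\beta)$ lies in a nondegenerate compact rectangle $\Theta\subset(0,\infty)\times(-\infty,0)$. For every pair in $\Theta$, the optimal price $p^*=-\alpha/(2\beta)$ is interior to $[\underline p,\overline p]$.

### 3.2. Pricing Policies and Performance Metric

A policy selects $p_t$ from past observations and does not know the horizon. Its regret is the random variable
$$R(T)=\sum_{t\le T}\big[p^*(\alpha+\beta p^*)-p_t(\alpha+\beta p_t)\big]=|\beta|\sum_{t\le T}(p_t-p^*)^2.$$

### 3.3. GILS with a Time Trend

The first $n$ prices alternate between two fixed, distinct values. We call this the *initial test*. For $t>n$, let $(\hat\alpha_t,\hat\beta_t,\hat\gamma_t)$ be the ordinary least squares coefficients of $D_i$ on $(1,p_i,i)$ over $i<t$. The seller charges
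$$p_t=-\frac{\hat\alpha_t+\hat\gamma_t t}{2\hat\beta_t}.\tag{1}$$
Any deterministic truncation rule may be used to keep prices feasible. We require only that, for some $d_0>0$, formula (1) is used whenever $|\hat\alpha_t-\alpha|+|\hat\beta_t-\beta|+t|\hat\gamma_t|\le d_0$. Clipping the price has this property. So does maximizing fitted revenue over $[\underline p,\overline p]$.

*Ordinary GILS* is the same policy without the regressor $i$.

With the trend included, the information about $\beta$ is measured by
$$J_t=\min_{a,k}\sum_{i<t}(p_i-a-ki)^2.$$
Constants depend only on $\Theta,\sigma,\underline p,\overline p,d_0$ and the two test prices, unless stated otherwise.

## 4. Analysis of the Regret

### 4.1. Lower Bound Analysis

Keskin and Zeevi (2014, Theorem 1) show that there is $c>0$ such that every policy has $\sup_\Theta\mathbb E R(T)\ge c\sqrt T$ for large $T$. Our first result serves as a control. It shows that the initial test alone does not bring GILS near this rate.

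**Theorem 1 (The initial test is not enough).** *Fix an integer $a\ge3$ and let $T=n^a$. Under ordinary GILS,*
$$\mathbb P\big(R(T)\ge T/(n\log n)\big)\to1\qquad\text{as }n\to\infty.$$

### 4.2. Greedy Policy with a Trend is Optimal up to Logarithms

**Theorem 2 (Main result).** *There are constants $K,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $n\ge\delta^{-K}$. With probability at least $1-\delta$, GILS with a time trend satisfies*
$$R(T)\le\Big(\frac{\log T}{\delta}\Big)^K\big(\sqrt T+n^7\big)\qquad\text{for all }T>n.$$
*On the same event, truncation is never used after the test, and for all $t\ge n^{13}$,*
$$J_t\ge\sqrt t\,\Big(\frac{\log t}{\delta}\Big)^{-K},\qquad |p_t-p^*|\le t^{-1/4}\Big(\frac{\log t}{\delta}\Big)^{K}.$$

For example, take $T=n^{20}$ and $\delta=1/\log n$. With probability tending to one, the regret is at least $T^{0.95-o(1)}$ without the trend and at most $T^{0.5+o(1)}$ with it.

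The seller observes $J_t$, so she can detect a failure. This gives a guarantee in expectation.

**Corollary 1 (Finitely many experiments suffice).** *There are constants $n,K',C$ with the following property. Run GILS with a time trend. If $J_t<\sqrt t/(\log t)^{K'}$ at some $t>n$, discard the data, reset the clock and start again. Then the expected number of test periods over the infinite horizon is at most $2n$, and*
$$\sup_\Theta\mathbb E R(T)\le C\sqrt T(\log T)^{K'+1}\qquad\text{for all }T\ge2.$$

### 4.3. Why the Calendar Assists Greedy

This subsection is informal and is not used in the proofs.

Under ordinary GILS, a price is uninformative if it equals the average past price. The gap between the two receives noise proportional to its own size. Like a geometric Brownian motion, the gap collapses, and learning stalls.

With a trend, a price is uninformative if it lies on the line fitted to past prices. The gap still collapses, so the greedy price follows this line. But the greedy price must also stay within about $J_t^{-1/2}$ of $p^*$. A line with nonzero slope eventually leaves that band, so the stall must end.

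A long stall ends in an oversized burst of price dispersion, which leaves a flat line and causes another stall. The question is whether these cycles grow or shrink. We show that they shrink. Up to logarithms, a stall that multiplies the elapsed time by $\Lambda$ must be preceded by a stall of relative size at least $\Lambda^{4/3}$, or by the initial test.

## 5. Conclusions and Discussion

An irrelevant covariate can replace continued experimentation in the classical pricing problem, and it need not be random. A trend term that a statistician would remove as insignificant may be what keeps a pricing system learning.

We have not optimized the exponents, and the test length given by the proof is not a practical recommendation. We also do not prove almost sure learning from an arbitrarily short test without restarts. That question may depend on the truncation rule. Extensions to several products and to relevant covariates remain open.

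## Appendix A. Proofs

### A.1. Preliminaries

Rescale price and demand so that $\alpha=1$, $\beta=-1/2$ and $p^*=1$. Put $q_t=p_t-1$ and $Q_t=\sum_{i<t}q_i^2$, so that $R(T)=Q_{T+1}/2$. Let $\mathcal F_t=\sigma(\varepsilon_i:i<t)$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t$. We write $\Delta$ for a forward increment.

Set $L_t=(\log t)/\delta$. We choose exponents $K_1,\dots,K_4$ in that order, then $\delta_0$, and finally $K$. The last is so large that every power of $L_t$ used below is at most $t^{1/1000}$ for $t\ge n$. The symbol $o(1)$ denotes a quantity that these choices make as small as needed. Within each argument the relevant times are bounded by fixed powers of one another. Thus $L_t$ varies by a bounded factor, and we write $L$ for it.

**Least squares identities.** Let $z_t=(1,t)^\top$ and $S_t=\sum_{i<t}z_iz_i^\top$. Define
$$\mu_t=(\mu_t^0,k_t)^\top=S_t^{-1}\sum_{i<t}z_ip_i,\qquad m_t=z_t\cdot\mu_t,\qquad r_t=p_t-m_t,$$
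$$\xi_t=S_t^{-1}\sum_{i<t}z_i\varepsilon_i,\qquad \zeta_t=z_t\cdot\xi_t,\qquad b_t=\hat\beta_t-\beta.$$
Here $k_t$ is the slope of the line fitted to past prices, and $r_t$ is the gap from that line. For $t>n$ we have $|m_t|+t|k_t|\lesssim1$ and $n\lesssim J_t\le Q_t\lesssim t$.

The normal equations give $(\hat\alpha_t-1,\hat\gamma_t)^\top=\xi_t-b_t\mu_t$. The demand forecast error is therefore $\eta_t=\varepsilon_t-\zeta_t-b_tr_t$. Let $\ell_t=z_t^\top S_{t+1}^{-1}z_t=O(1/t)$ and $\kappa_t=(1-\ell_t)r_t/J_{t+1}$. The usual rank-one updates are
$$\Delta J_t=(1-\ell_t)r_t^2,\qquad \Delta k_t=\frac{6r_t}{t(t+1)},\qquad \Delta\mu_t^0=-\frac{2r_t}{t},\qquad \Delta b_t=\kappa_t\eta_t.\tag{2}$$

Next define
$$Y_t=(A_t,B_t)^\top=\sum_{i<t}z_i(D_i+\hat\beta_tp_i).$$
Then $S_t^{-1}Y_t=(1,0)^\top+\xi_t-(1-b_t)\mu_t$. Let $\rho_t=z_t\cdot S_t^{-1}Y_t$, and let $\phi_t=\xi_t^{(2)}-(1-b_t)k_t$ be the second coordinate of $S_t^{-1}Y_t$. We have
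$$|A_t|+|B_t|/t\asymp t|\rho_t|+t^2|\phi_t|.\tag{3}$$

The greedy rule (1) is equivalent to $D_t+\hat\beta_tp_t=\eta_t$. With $G_t=z_t+\kappa_t\sum_{i\le t}z_ip_i$, it gives
$$q_t=b_t(p_t+r_t)+\zeta_t,\qquad \rho_t=(1-2b_t)r_t,\qquad \Delta Y_t=G_t\eta_t.\tag{4}$$
Hence $\Delta(S_t^{-1}Y_t)=S_{t+1}^{-1}z_t(\eta_t-\rho_t)+\kappa_t\eta_t\mu_{t+1}$. Since $z_{t+1}^\top S_{t+1}^{-1}z_t=4/t$,
$$\Delta\rho_t=\Big(\lambda_t\rho_t+\frac4t\Big)\eta_t-\frac{4\rho_t}{t}+\phi_t,\qquad \lambda_t=\frac{(1-\ell_t)m_{t+1}}{(1-2b_t)J_{t+1}}.\tag{5}$$
Both $G_t$ and $\lambda_t$ are $\mathcal F_t$-measurable.

Finally, let $(\bar A_t,\bar B_t)^\top=\sum_{i<t}z_iq_i$. Regressing $q_i$ on $z_i$ gives
$$k_t=\frac{12\bar B_t-6t\bar A_t}{t(t-1)(t-2)},\qquad m_t-1=\frac{\bar A_t}{t-1}+\frac{tk_t}{2},\qquad Q_t-J_t\asymp\frac{\bar A_t^2}{t}+\frac{\bar B_t^2}{t^3}.\tag{6}$$

**Concentration.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). For $\mathcal F_i$-measurable vectors $x_i$, put $V_t=I+\sum_{i<t}x_ix_i^\top$. Then with probability at least $1-\delta'$, for all $t$,
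$$\Big\|\sum_{i<t}x_i\varepsilon_i\Big\|_{V_t^{-1}}^2\le2\sigma^2\log\big(\sqrt{\det V_t}/\delta'\big).\tag{7}$$

Let $T^\dagger$ be the first $t>n$ at which one of the following fails:

- (i) $|\varepsilon_{t-1}|\le L_t$ and $|b_t|\sqrt{J_t}\le L_t$.
- (ii) $|\zeta_t|+t|\xi_t^{(2)}|\le C\sqrt{(\log L_t)/t}$.
- (iii) $|\sum_{t'\le i<t}x_i\varepsilon_i|\le L_t(1+\sum_{t'\le i<t}x_i^2)^{1/2}$ for all $t'\in(n,t)$, where $x_i$ is either coordinate of $G_i$.
- (iv) $J_t\ge t^{1/3}$.

With probability at least $1-\delta/2$, conditions (i)–(iii) never fail. For (i), use Gaussian tails and (7) with $x_i=(1,i,p_i)$. The Gram matrix is at least $cI$, and $b_t^2J_t+\|\xi_t\|_{S_t}^2$ is the squared norm of the projection of the shocks on these regressors. For (ii), apply the Gaussian maximal inequality to partial sums on dyadic blocks. For (iii), apply (7) from each $t'$ with $\delta'=\delta/t'^2$.

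For $t<T^\dagger$ the estimates are within $d_0$ of the truth, so (1), (4) and (5) hold. Since $Y_t=\sum_{i<t}z_i(-q_i+\varepsilon_i+b_tp_i)$,
$$|q_t|\lesssim\frac{L}{\sqrt{J_t}},\qquad |\rho_t|\asymp|r_t|,\qquad |A_t+\bar A_t|+\frac{|B_t+\bar B_t|}{t}\lesssim\frac{Lt}{\sqrt{J_t}}.\tag{8}$$

Call a time $t<T^\dagger$ *quiet* if $|\rho_t|\le2L^{-2}J_t^{-1/2}$. At such a time $m_{t+1}=1+o(1)$, so $\lambda_t\asymp1/J_t$, and (5) becomes
$$\Delta\rho_t=\Big(\lambda_t\rho_t+\frac4t\Big)\varepsilon_t+O\Big(|k_t|+Lt^{-3/2}+|\rho_t|\Big[\frac1t+\frac{\sqrt{\log L}}{J_t\sqrt t}+\frac1{LJ_t^2}\Big]\Big).\tag{9}$$

### A.2. Proof of Theorem 2

We state five lemmas, use them to prove the theorem, and prove them afterwards. Lemmas 1 and 2 are applied only to events on which $|\varepsilon_t|\lesssim L$. In those lemmas we may therefore truncate the shocks symmetrically at that level. They keep mean zero and have variance $\sigma^2+o(1)$.

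Given a number $j\ge L^{200}$, define
$$t_*=\lceil j^2L^{-300}\rceil,\qquad w_t=\frac{j^2}{t(t+j^2)},\qquad N_t=|k_t|+w_t|\rho_t|.$$
Lemma 1 concerns an arbitrary adapted pair $(k_t,\rho_t)$ and the equations
$$\begin{aligned}
\Delta k_t&=a_t\rho_t/t^2+O(w_tN_t),\\
\Delta\rho_t&=\big(\lambda_t\rho_t+O(N_t\min\{j,\sqrt t\})\big)\varepsilon_t+O\Big(N_t+|\rho_t|\Big[\frac1t+\frac{\sqrt{\log L}}{j\sqrt t}+\frac1{Lj^2}\Big]\Big).
\end{aligned}\tag{10}$$
Here $a_t\asymp1$, $\lambda_t\asymp1/j$, and all coefficients and error terms are $\mathcal F_t$-measurable. By (2) and (9), the pricing process satisfies (10) at quiet times with $J_t\in[j/4,4j]$ and
$$N_t\ge Lt^{-3/2}+1/(jt).\tag{11}$$

**Lemma 1 (Persistence).** *There is $K_1\ge25$, depending only on $\sigma$ and the constants in (10), such that the following hold for bounded stopping times $t_*\le\tau\le\tau'$.*

*(a) If (10) holds on $[\tau,\tau')$, then $\mathbb P(N_{\tau'}<L^{-K_1}N_\tau)\le L^{-10}$.*

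*(b) Let $u\ge1$ and $N^\circ>0$ be numbers with $\tau'\le2uj^2$ and $N_\tau\ge N^\circ$. On $[\tau,\tau')$, suppose that (10) holds whenever $N_t\le N^\circ$, and that $N_{t+1}\ge N^\circ/2$ otherwise. Then $\mathbb P(N_{\tau'}\le(uL)^{-K_1}N^\circ)\le L^{-10}$.*

Given a stopping time $\tau$, the *escape time* is the first $t\ge\tau$ with $|\rho_t|>L^{-2}J_\tau^{-1/2}$ or $J_t>2J_\tau$.

**Lemma 2 (Escape needs a slope).** *Suppose $\tau\ge LJ_\tau^2$. Let $\tau'\ge\tau$ be $\mathcal F_\tau$-measurable, and let $f_t\ge t^{-4/3}$ be deterministic and nonincreasing. Consider the event that the escape time $t$ satisfies $t\le\tau'$ and $t<T^\dagger$, with $|k_i|\le f_i$ on $[\tau,t)$. Its probability given $\mathcal F_\tau$ is at most*
$$CL^2\Big[\big(|\rho_\tau|\sqrt{J_\tau}\big)^{4/5}+J_\tau^2f_\tau^{4/5}+\sum_{i=\tau}^{\tau'}f_i^{4/5}\Big].$$

**Lemma 3 (Conservation).** *If $n<t_0\le t_1<T^\dagger$ and $t_1\le J_{t_0}^2/L^5$, then for all $t,t'\in[t_0,t_1]$,*
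$$|A_t-A_{t_0}|+\frac{|B_t-B_{t_0}|}{t}\lesssim L^2\Big[\sqrt{t_1}\Big(1+\frac{|A_{t'}|}{J_{t_0}}\Big)+\frac{|B_{t_0}|}{J_{t_0}\sqrt{t_0}}\Big].$$

**Lemma 4 (Pricing errors rarely cancel at a burst).** *Let $t,g$ be powers of two with $g\le t^{3/4}$ and $W=g^2/t\ge L^{250}$, where $L=L_t$. With probability $1-O(L^{-5})$, no $t_0\in[t,2t)$ with $n<t_0<T^\dagger$ satisfies*
$$J_{t_0}\ge g,\qquad Q_{t_0}\le5g,\qquad Q_{t_0}-J_{t_0}\ge g/2,\qquad |\bar A_{t_0}|\le L^3W^{-1/4}\sqrt{gt}.$$

For a power of two $s>n$, set
$$L=L_s,\qquad u=L^{2K_1+4},\qquad j=\sqrt{s/u}.$$
Fix a large model constant $C_0$.

**Lemma 5 (The first stall).** *If $j\le C_0n$, the following event has probability $O(L^{-5})$:*
$$\mathcal E=\big\{2s<T^\dagger,\ \ J_{2s}\le2j,\ \ N_t\le j^{-2.9}\text{ on }[t_*,2s],\ \ N_{2s}\le2L^{-K_1-1}j^{-3}\big\}.$$

Let $\Lambda$ be a power of two with $L^{K_3}\le\Lambda\le s$. We say that an *$(s,\Lambda)$-stall* occurs if
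$$\Lambda s<T^\dagger,\qquad J_s\ge j/2,\qquad J_t^2\le t/u\quad\text{for all }t\in[s,\Lambda s].$$
Steps 1–3 discard events of probability $O(L_s^{-5})$ for each $(s,\Lambda)$, and of probability $O(L_t^{-5})$ for each $(t,g)$ in Lemma 4. Their total probability is $O(\sum_i i(\delta/i)^5)\le\delta/2$.

**Step 1: a long stall starts with a small $N$.** Suppose an $(s,\Lambda)$-stall occurs, and put $T=\Lambda s$. On $[T/2,T)$, the line $i\mapsto z_i\cdot\mu_T-1$ has Euclidean norm at most
$$\sqrt{J_T}+CL\sqrt{T/j}\lesssim L\sqrt{T/j}.$$
Hence $|k_T|\le\bar k:=L^2/(T\sqrt j)$. By (2) and Cauchy–Schwarz on dyadic blocks,
$$|k_t-k_T|\lesssim u^{-1/4}t^{-5/4}\qquad(s\le t\le T).$$
Let $T'$ be the largest $t$ with $u^{-1/4}t^{-5/4}\ge\bar k$. Then $2s\le T'\le T$ for large $K_3$, and $|k_t|\le f_t:=Cu^{-1/4}t^{-5/4}$ on $[s,T']$.

Since $J_{2s}\le2j$, there is a first $\tau\in[s,2s)$ with $\rho_\tau^2\le Cj/s$. By Lemma 2, an escape by time $T'$ has probability $O(L^3u^{-1/5})$. Discard this event. All times in $[2s,T']$ are then quiet, with $J_t\in[j/2,4j]$, and
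$$N_{T'}\lesssim\bar k+j^{3/2}/T'^2\lesssim\bar k=L^2j^{-5/2}/(u\Lambda).$$
On this interval (11) holds as long as $N_t\ge Lj^{-3}/u$. Apply Lemma 1(a) from time $2s$, stopping at $T'$ or when one of the conditions for (10) fails. By the choice of $u$,
$$N_{2s}\le L^{-K_1-1}\big(\Lambda^{-1}+j^{-1/2}\big)j^{-5/2}.\tag{12}$$

**Step 2: $N$ was already small before the stall.** Choose $K_2$ with $L^{K_2}=(uL)^{K_1}L^{452}$, and put
$$\nu=L^{K_2}\big(\Lambda^{-1}+j^{-1/2}\big),\qquad N^\circ=\nu j^{-5/2}.$$
Choose $K_3$ so large that $\nu u^3\le1$.

Consider $t\in[t_*,2s]$ with $J_t\in[j/4,2j]$. If $N_t\le N^\circ$, then $|\rho_t|\lesssim\nu u^2j^{-1/2}$, so $t$ is quiet. If $N_t>N^\circ$, then (2) and (5) give $N_{t+1}\ge N_t/2$. Also, (11) holds until $N_t$ falls to $(uL)^{-K_1}N^\circ$. By (12), it is below that level at time $2s$.

Apply Lemma 1(b) from the first such $t$ with $N_t>N^\circ$. Outside a discarded event, there is no such $t$.

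Consequently, from the first time in $[t_*,s]$ with $J_t\ge j/4$ until time $2s$, the information grows by $O(s\nu^2u^4/j)=o(j)$. Its increments are bounded and $J_s\ge j/2$, so that first time must be $t_*$. Thus
$$J_{t_*}\ge j/3,\qquad N_t\le\nu j^{-5/2}\quad\text{on }[t_*,2s].\tag{13}$$

**Step 3: a long stall needs a larger burst before it.** If $j\le C_0n$ and $\Lambda>\sqrt j$, then (12) and (13) imply $\mathcal E$. By Lemma 5 we may therefore assume
$$j\le C_0n\ \Longrightarrow\ \Lambda\le\sqrt j.\tag{14}$$

Now let $j>C_0n$. Equations (3) and (13) give $|A_{t_*}|+|B_{t_*}|/t_*\lesssim\nu j^{3/2}$. By (6) and (8),
$$Q_{t_*}-J_{t_*}\lesssim j\big(\nu^2L^{300}+L^{-298}\big)=o(j).$$
Let $g$ be the power of two in $(J_{t_*}/4,J_{t_*}/2]$, and let $t_0$ be the first time with $J_{t_0}\ge g$. Let $t$ be the power of two with $t_0\in[t,2t)$, and put $W=g^2/t$. Then $W\gtrsim L^{300}$.

By (8), $Q_{t_*}-Q_{t_0}\lesssim L^2t_*/g=o(g)$. Therefore $Q_{t_0}\le5g$ and $Q_{t_0}-J_{t_0}\ge g/2$.

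The test contributes $O(n)$ to $Q_{t_0}$. This is at most $g/2$ when $C_0$ is large, so
$$g\lesssim L^2\sum_{n<i<t_0}J_i^{-1}\lesssim L^2t^{2/3}.\tag{15}$$
In particular, $g\le t^{3/4}$ and $W\lesssim L^3\sqrt j$.

By (6) and (8), $|B_{t_0}|\lesssim t^{3/2}\sqrt g$. Lemma 3 with $t_1=t'=t_*$, followed by (8), gives
$$|\bar A_{t_0}|\lesssim\nu j^{3/2}+L^2t/\sqrt g\lesssim\big(\nu W^{1/2}+L^2W^{-1/2}\big)\sqrt{gt}.$$
Lemma 4 now rules out $\nu\le W^{-3/4}$. Since $W\lesssim L^3\sqrt j$, the term $L^{K_2}j^{-1/2}$ in $\nu$ is $o(W^{-3/4})$. We conclude that
$$j>C_0n\ \Longrightarrow\ \Lambda\le2L^{K_2}W^{3/4}.\tag{16}$$

**Step 4: induction.** Define
$$U(t)=\min\big\{t^{1/4},\ L_t^{K_4}+(n^{13}/t)^{1/10}\big\}.$$
The function $t^{1/10}U(t)$ is nondecreasing. We claim that $t/J_t^2\le U(t)$ for all $n<t<T^\dagger$.

Suppose $T$ is the first violation. Take the last $i<T$ with $i/J_i^2<L_i^{2K_1+4}$; the time $n+1$ has this property. Let $s$ be the least power of two exceeding $i$. Then $J_i^2\ge j^2/2$, so
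$$U(T)<2T/j^2=2uT/s.\tag{17}$$
Let $\Lambda$ be the largest power of two not exceeding $\min\{T/s,s\}$. By (17), $\Lambda\ge L^{K_4-2K_1-5}$. For large $K_4$, an $(s,\Lambda)$-stall therefore occurs. Note that $\Lambda<s$ implies $T<2\Lambda s$.

*Case $j\le C_0n$.* By (14), $T\le2uj^{5/2}\le n^3$, so $U(T)=T^{1/4}$. The same bound gives $T^{3/4}<j^2/2$, which contradicts (17).

*Case $j>C_0n$.* The claim holds up to $t_0$, so (15) gives $g\lesssim L^2\sqrt{t_0U(t_0)}$. That is, $W\lesssim L^4U(t_0)$. As $U(t_0)\le s^{1/4}$, (16) shows that $\Lambda<s$. Hence $T/t_0\lesssim u\Lambda W$, and (17) gives
$$W\lesssim L^4U(T)(T/t_0)^{1/10}\lesssim L^4(u\Lambda)^{11/10}W^{1/10}.$$
Thus $W\lesssim L^5(u\Lambda)^{11/9}$. Substituting in (16) yields
$$\Lambda\lesssim L^{K_2+4}u\,\Lambda^{11/12},$$
which is false when $K_4$ is large. This proves the claim.

The claim gives $J_t\ge t^{3/8}$ before $T^\dagger$, so condition (iv) cannot fail at $T^\dagger$. Hence $T^\dagger=\infty$ with probability at least $1-\delta$. On that event, (8) gives
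$$R(T)\lesssim n+L_T^2\sqrt{TU(T)}\lesssim n+L_T^{2+K_4/2}\sqrt T+L_T^2n^{13/20}T^{9/20}.$$
Young's inequality gives $n^{13/20}T^{9/20}\le\sqrt T+n^7$. The bounds on $J_t$ and $p_t$ follow because $U(t)\le2L_t^{K_4}$ for $t\ge n^{13}$. ∎

#### A.2.1. Proof of Lemma 1

Let $h_t=Hw_t\rho_t$ for a small constant $H$. First consider $t\ge t^\circ:=C_1j^2\log L$, where $C_1$ is a large constant, and put $\iota_t=j^4/t^2$. Dropping time indices, (10) becomes
$$\Delta k=\frac{\bar ah+O(\iota N)}{j^2},\qquad \Delta h=\big(\bar\lambda h+O(\iota N/j)\big)\varepsilon+O\Big(\frac{\epsilon|h|+\iota N}{j^2}\Big).$$
Here $\bar a\asymp1/H$, $\bar\lambda\asymp1/j$ and $\epsilon=C_1^{-1/2}+o(1)$. Let $\varsigma=j^2\bar\lambda^2\operatorname{Var}\varepsilon\asymp1$, and fix $H$ so that always $\varsigma\le\bar a/2$. The leading part of the generator is
$$\mathcal L=\bar ah\,\partial_k+\tfrac12\varsigma h^2\partial_h^2.$$

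*The Lyapunov function.* Let $\Pi=k^2+kh+h^2$. Since $(k+2h)^2\le4\Pi$,
$$\mathcal L\big(\tfrac12\log\Pi\big)\ge\bar a(kh+h^2/4)/\Pi.$$
With $v=h/k$, this is at least $c$ when $|v|\ge8$, and at least $-C|v|$ otherwise.

To correct the negative part, put
$$x=\sqrt{v^2+\iota^2},\qquad Z(x)=\int_0^xy^{-1/5}e^{-My}\,dy.$$
As a function of $(k,h)\ne0$, $Z(x)$ is bounded and extends smoothly across $k=0$. Direct differentiation gives
$$\mathcal LZ\le v^2Z'(x)\Big[-\frac\varsigma2\Big(\frac1{5x}+M\Big)\frac{v^2}{x^2}+\frac{\varsigma\iota^2}{2x^3}+\bar a\Big].$$
Choose the constant $M$ to exceed every value of $3\bar a/\varsigma$. Then $\mathcal LZ\le-cx^{4/5}e^{-Mx}$ when $|v|\ge4\iota$, and $|\mathcal LZ|\lesssim\iota^{4/5}$ otherwise.

Set $\Psi=\frac12\log\Pi-M'Z$ with $M'$ a large constant, and let $y=\min\{1,x\}$. Then
$$\Psi=\log N+O(1),\qquad \mathcal L\Psi\ge cy^{4/5}-C\iota^{4/5}.$$

*One step.* The derivatives of orders one to three satisfy
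$$|\partial_k^l\Psi|\lesssim N^{-l},\qquad |\partial_k^l\partial_h^i\Psi|\lesssim N^{-l-i}y^{4/5-i}\quad(i\ge1).$$
Also $|h|+\iota N\lesssim yN$, so $|\Delta h|\lesssim yNL/j$ and $|\Delta k|\lesssim yN/j^2$. With $\iota$ held fixed, Taylor's formula gives $|\Delta\Psi|=o(1)$ and
$$j^2\mathbb E_t\Delta\Psi\ge\mathcal L\Psi-C\epsilon y^{4/5}-C\iota y^{-1/5},\qquad j^2\mathbb E_t(\Delta\Psi)^2\lesssim y^{8/5}.$$
Note that $\iota y^{-1/5}\le\iota^{4/5}$. Taking $C_1$ large and then $\vartheta>0$ small, we obtain
$$\mathbb E_te^{-\vartheta\Delta\Psi}\le1+C\iota_t^{4/5}/j^2.$$
Decreasing $\iota$ only increases $\Psi$, so this remains true with $\iota=\iota_t$ varying. The excess terms have a bounded sum over $t\ge t^\circ$.

For $t_*\le t<t^\circ$, use the same function with $\iota=1$. Equation (10) gives directly
$$|\mathbb E_t\Delta\Psi|+\mathbb E_t(\Delta\Psi)^2\lesssim c_t:=\frac1t+\frac1{j^2}+\frac{\sqrt{\log L}}{j\sqrt t}.$$
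These terms sum to $O(\log L)$ over $[t_*,t^\circ)$.

*Conclusion.* The process $e^{-\vartheta\Psi}\asymp N^{-\vartheta}$ thus becomes a supermartingale after division by a factor between $1$ and $L^C$. Optional stopping and Markov's inequality give (a).

For (b), let $V=(N^\circ)^\vartheta e^{-\vartheta\Psi}$. Choose a fixed smooth nondecreasing function $F$ such that $F(V)=0$ whenever $N\ge N^\circ/2$, and $F(V)=V$ for large $V$. Since $F$ is nonlinear only on a bounded range, the one-step bound for $F(V)$ is that for $V$ plus an additive term $O(c_t)$. These terms sum to $O(u+\log L)$ up to time $2uj^2$. Hence $\mathbb EF(V_{\tau'})\le uL^C$, and Markov's inequality gives (b). ∎

#### A.2.2. Proof of Lemma 2

Put $j=J_\tau$, $\iota_t=j^2f_t$ and $x_t=(\rho_t^2+\iota_t^2)^{1/2}$. Stop at the escape time, at $\tau'$, at $T^\dagger$, or when $|k_t|>f_t$. Before stopping, $j\ge t^{1/3}/2$, so $1/t\lesssim\iota_t/j$. Equation (9) then reads
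$$\Delta\rho_t=\big(\lambda_t\rho_t+O(\iota_t/j)\big)\varepsilon_t+\big(o(1)|\rho_t|+O(\iota_t)\big)/j^2.$$
The second derivative of $x^{4/5}$ in $\rho$ is $-\frac4{25}x^{-6/5}+O(\iota^2x^{-16/5})$, and $|\Delta\rho|\lesssim xL/j$. Since $\iota_t$ is nonincreasing, Taylor's formula gives
$$\mathbb E_t\Delta(x_t^{4/5})\le\big(-cx_t^{4/5}+C\iota_t^{4/5}\big)/j^2.\tag{18}$$
Thus the nonnegative process
$$X_t=j^{2/5}\Big(x_t^{4/5}+cj^{-2}\sum_{\tau\le i<t}|\rho_i|^{4/5}\Big)$$
has conditional mean increments at most $Cf_t^{4/5}$. It starts below $(|\rho_\tau|\sqrt j)^{4/5}+j^2f_\tau^{4/5}$.

If the escape occurs through $\rho$, then $X_t\ge L^{-2}$. If it occurs through $J$, then $\sum\rho_i^2\gtrsim j$ with every $|\rho_i|\le j^{-1/2}$. In that case $\sum|\rho_i|^{4/5}\gtrsim j^{8/5}$, so $X_t\gtrsim1$. Markov's inequality completes the proof. ∎

#### A.2.3. Proof of Lemma 3

Let $x_i=1+i|\rho_i|/J_{t_0}$ and $X^2=\sum_{t_0\le i<t_1}x_i^2$. The coordinates of $G_i$ are $O(x_i)$ and $O(ix_i)$. By (i), (ii) and (2),
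$$\sum_{t_0\le i<t_1}(\eta_i-\varepsilon_i)^2\lesssim\sum_{t_0\le i<t_1}\Big(\frac{\log L}{i}+L^2\frac{\Delta J_i}{J_i}\Big)\lesssim L^3.$$
By (4), (iii) and Cauchy–Schwarz, the left side in the lemma is $O(L^2X)$. Hence (3) gives $i|\rho_i|\lesssim|A_{t'}|+L^2X+|B_{t_0}|/i$. Taking Euclidean norms,
$$X\lesssim\sqrt{t_1}+\frac{\sqrt{t_1}}{J_{t_0}}\big(|A_{t'}|+L^2X\big)+\frac{|B_{t_0}|}{J_{t_0}\sqrt{t_0}}.$$
The coefficient of $X$ on the right is $O(L^{-1/2})$, so that term can be absorbed. ∎

#### A.2.4. Proof of Lemma 4

Suppose such a $t_0$ exists. We show that an escape must then occur in a short window that is known in advance.

*The start of the burst.* Let $g'=L^4t/g\le g$, and let $\theta\le t_0$ be the first time after the test with $J_\theta\ge g'$. On $[\theta,t_0]$, (8) gives $|q_i|\lesssim L^{-1}\sqrt{g/t}$. So $\bar A_i$ and $\bar B_i/t$ vary by $o(\sqrt{gt})$ on this interval. By (6) and the assumptions at $t_0$,
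$$|\bar A_i|=o(\sqrt{gt}),\qquad |\bar B_i|\asymp t\sqrt{gt}\qquad(\theta\le i\le t_0).$$
Since $\bar B_\theta^2\lesssim\theta^3g$, we have $\theta\ge ct$. As $t\ge g^{4/3}$ and $g\gtrsim n$, the time $s_0=\lfloor ct/2\rfloor$ exceeds $n+1$. In particular, $J_\theta\asymp g'$.

Equation (6) now shows that, on $[\theta,t_0]$,
$$|k_i|\asymp\sqrt g\,t^{-3/2},\qquad |r_i|\asymp|m_i-1|\asymp\sqrt{g/t}.\tag{19}$$
Hence $J_i\ge g'+c(i-\theta)g/t$, and (8) gives $\sum_{\theta\le i<t_0}|q_i|\lesssim Lt/\sqrt g$. It follows that $|\bar A_\theta|\lesssim L^3W^{-1/4}\sqrt{gt}$.

*Predicting $\theta$.* For $i\in[s_0,\theta]$, (2) and Cauchy–Schwarz give
$$|\mu_i^0-\mu_{s_0}^0|+t|k_i-k_{s_0}|\lesssim\sqrt{g'/t}=L^2W^{-1/2}\sqrt{g/t}.$$
So the estimate for $k_i$ in (19) extends to $[s_0,\theta]$.

Recall that $\bar A_i/(i-1)=\mu_i^0-1+ik_i/2$. Let $s^\circ$ be the root of the affine function $i\mapsto\mu_{s_0}^0-1+ik_{s_0}/2$. This root is $\mathcal F_{s_0}$-measurable, and the preceding bounds imply
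$$|\theta-s^\circ|\le d:=L^4W^{-1/4}t=o(t).$$

*The escape.* Let $\tau$ be the first time after $\max\{s_0,s^\circ-2d\}$ with $\rho_\tau^2\le Cg'/d$. Since $J_\theta\lesssim g'$, we have $\tau\le\theta\le\tau+3d$, $J_\tau\lesssim g'$ and $\tau\ge LJ_\tau^2$.

An escape occurs by time $\theta$. Otherwise $J_\tau\ge g'/2$ and $|\rho_\theta|\lesssim L^{-4}\sqrt{g/t}$, contrary to (19). Lemma 2 with $f=C\sqrt g\,t^{-3/2}$ bounds the probability by
$$CL^2\big[(L^2W^{-3/8})^{4/5}+(g'^2+d)f^{4/5}\big]\lesssim L^6W^{-1/20}\le L^{-5}.\qquad∎$$

#### A.2.5. Proof of Lemma 5

We may assume $j\asymp n$, since otherwise $\mathcal E$ is empty. Let $I=[t_-,t_*)$ consist of three consecutive blocks of length $\lfloor t_*/6\rfloor$. Let $v$ be the unit vector supported on $I$ whose values on these blocks are proportional to $1,-2,1$. Then $\sum v_t=\sum tv_t=0$.

Resample the Gaussian coordinate $v\cdot\varepsilon$ independently. This gives shocks $\varepsilon'=\varepsilon+\chi v$ with $\chi\sim N(0,2\sigma^2)$. Run the policy on $\varepsilon'$ and mark its variables with primes. The two runs are conditionally i.i.d. given the component of $\varepsilon$ orthogonal to $v$. By Jensen's inequality,
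$$\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E').$$
The runs agree until $t_-$. From $t_*$ on, they have the same shocks and the same $\xi_t$. We work on $\mathcal E\cap\mathcal E'$.

*The runs separate.* We have $|A_{n+1}|\lesssim n$ and $|B_{n+1}|\lesssim n^2$. Lemma 3 with $t_0=t'=n+1$ gives
$$|A_t-A_{n+1}|+|B_t|/t\lesssim L^{-148}j\qquad(t\in I).$$
Inverting $S_t$ shows that $tr_t=-2A_{n+1}+O(L^{-148}j)$ on $I$. In particular, $J$ grows by only $O(L^{300})$ there. Put $\omega=-2A_{n+1}/J_{t_-}$, which is bounded and common to both runs. By (8), coordinatewise,
$$G_t=\big(1+\omega,\ t(1+\omega/2)\big)^\top+O(L^{-148})(1,t)^\top.$$
Sum (4) over $I$. Use (ii), the bound $\sum_I|b_tr_t|\lesssim L\sqrt n$, and a Gaussian martingale tail bound for the error in $G_t$. Outside an event of probability $O(L^{-10})$, both runs satisfy
$$Y_{t_*}-Y_{t_-}=\sum_{t\in I}\binom{1+\omega}{t(1+\omega/2)}(\varepsilon_t-\zeta_t)+O(L^{-140}\sqrt{t_*})\binom{1}{t_*}.\tag{20}$$

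Let $X_t=\sum_{i<t}(t-i)v_i$. This sequence is nonnegative, vanishes at both ends of $I$, and has $\sum_IX_t\asymp t_*^{5/2}$. The formula for $S_t^{-1}$ gives
$$\zeta_t'-\zeta_t=\chi\big[4(X_t-X_{t-1})/t-6X_t/t^2+O(t^{-3/2})\big].$$
Summation by parts yields
$$\sum_I(\zeta_t'-\zeta_t)=-(2+o(1))\chi\sum_I\frac{X_t}{t^2},\qquad \sum_It(\zeta_t'-\zeta_t)=-(6+o(1))\chi\sum_I\frac{X_t}{t}.$$
At least one of $|1+\omega|$ and $|1+\omega/2|$ is $1/3$ or more. Also, $|\chi|\ge L^{-10}$ except with probability $O(L^{-10})$. Subtracting the two versions of (20) therefore gives
$$|A'_{t_*}-A_{t_*}|+|B'_{t_*}-B_{t_*}|/t_*\gtrsim L^{-10}\sqrt{t_*}.$$

Write $\tilde k=k'-k$, $\tilde\rho=\rho'-\rho$ and $\tilde N=|\tilde k|+w|\tilde\rho|$. On $[t_*,2s]$ we have $\phi'-\phi=-\tilde k+O(Lj^{-3.4})$. By the norm equivalence (3), applied to $Y'-Y$, it follows that $\tilde N_{t_*}\ge j^{-3}$.

*The separation persists.* On $[t_*,2s]$, both runs satisfy
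$$|\rho_t|\le j^{-0.89},\qquad |b_t|+|m_{t+1}-1|\lesssim j^{-0.49},\qquad J_{t+1}=J_{t_-}+O(j^{0.3}).$$
Thus $\lambda_t\asymp1/j$ and $|\lambda_t'-\lambda_t|\lesssim j^{-1.49}$. Subtract the two versions of (2) and (5). The terms $4(\varepsilon_t-\zeta_t)/t$ and $\xi_t^{(2)}$ cancel, leaving
$$\Delta\tilde k_t=\frac{6\tilde\rho_t}{t(t+1)}+O(j^{-5.3}),$$
$$\Delta\tilde\rho_t=\big(\lambda_t\tilde\rho_t+O(j^{-2.3})\big)\varepsilon_t-\Big(\frac4t+\lambda_t\zeta_t\Big)\tilde\rho_t-\tilde k_t+O(j^{-3.2}).$$
These equations have the form (10) as long as $\tilde N_t\ge j^{-3.1}$.

Apply Lemma 1(a) from time $t_*$ in the joint filtration. Stop at $2s$, when $\tilde N_t<j^{-3.1}$, or when either run reaches its $T^\dagger$ or violates the bounds used above. On $\mathcal E\cap\mathcal E'$, the stopped value of $\tilde N$ is at most $4L^{-K_1-1}j^{-3}$, which is less than $L^{-K_1}\tilde N_{t_*}$. Hence $\mathbb P(\mathcal E\cap\mathcal E')=O(L^{-10})$. ∎

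### A.3. Proof of Corollary 1

Fix $\delta\le\min\{\delta_0,1/2\}$ and $n=\lceil\delta^{-K}\rceil$. By Step 4, for large $K'$ each run is never abandoned with probability at least $1/2$. The expected number of runs is therefore at most two.

Consider local time $t$ in a run that has not been abandoned. By (7), with probability at least $1-1/t$ we have $b_t^2J_t+\|\xi_t\|_{S_t}^2\lesssim\log t$. For $t$ above a constant, (1) then applies, and (4) gives
$$q_t^2\lesssim(\log t)/J_t\le(\log t)^{K'+1}/\sqrt t.$$
So the first $T$ periods of a run contribute $O(\sqrt T(\log T)^{K'+1})$ in expectation. Each run uses fresh shocks, and summing over runs gives the result. ∎

### A.4. Proof of Theorem 1

Constants may now depend on $a$. Use the notation of Section A.1 with $z_t=1$ and $\delta=1/\log n$, so that $L\asymp\log^2n$. With probability tending to one, conditions (i)–(iii) hold up to $T$. Condition (iv) is not needed, because $J_t\gtrsim n$. Equations (4) and (8) and Lemma 3 hold with the second coordinates omitted, and (5) becomes
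$$\Delta\rho_t=(\lambda_t\rho_t+1/t)\eta_t-\rho_t/t.$$

*The slope estimate is wrong.* Let $t_1=\lfloor n^2/L^6\rfloor$. By (8) and Lemma 3, $J_{t_1}\asymp n$ and $|\rho_{t_1}|\lesssim L^6/n$. The average past pricing error $\bar q$ at time $t_1$ is $O(L/\sqrt n)$. Hence
$$b_{t_1}J_{t_1}=\sum_{i<t_1}(q_i-\bar q)\varepsilon_i=\sum_{i\le n}q_i\varepsilon_i+O_{\mathbb P}(\sqrt n/L^2).$$
The last sum is Gaussian with variance of order $n$. So $|b_{t_1}|\ge n^{-1/2}(\log n)^{-1/4}$ with probability tending to one.

*It stays wrong.* Let $e=1-1/(10a)$, $\iota_t=n/t$ and $V_t=(\rho_t^2+\iota_t^2)^{e/2}$. Start at $t_1$, and stop at the escape time, at $T$, or when (i)–(iii) fail. Call the stopping time $\tau$. The calculation leading to (18) gives
$$\mathbb E_t\Delta V_t\le\frac{-cV_t+C\iota_t^e}{n^2}+C\Big(\frac1t+\frac{\sqrt{\log L}}{n\sqrt t}\Big)V_t.$$
The last term is absorbed by the first once $t\ge Cn^2\log L$. Before that time its coefficients sum to $O(\log L)$. Therefore
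$$\mathbb E\Big[V_\tau+n^{-2}\sum_{t_1\le t<\tau}V_t\Big]\le L^C\big(n^{-e}+n^{e-2}T^{1-e}\big)\le n^{-0.85}.$$
The same bound holds at every earlier stopping time. With probability tending to one, $V_t\le n^{-0.8}$ throughout and $\sum V_t\le n^{1.2}$. Then $\sum\rho_t^2\le n^{0.4}$, there is no escape, and $\tau=T$.

By (2), Doob's inequality and Cauchy–Schwarz,
$$\max_{t_1\le t\le T}|b_t-b_{t_1}|=O_{\mathbb P}(L^2n^{-0.8}).$$
Equation (4) now gives $|q_t|\gtrsim n^{-1/2}(\log n)^{-1/4}$ on $[t_1,T]$. Hence $R(T)\gtrsim T/(n\sqrt{\log n})$ with probability tending to one. ∎

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS* 24.

Anderson, B. D. O. 1985. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21(3).

Bastani, H., M. Bayati, K. Khosravi. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science* 67(3).

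Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Bu, J., D. Simchi-Levi, Y. Xu. 2019. Online pricing with offline data: Phase transition and inverse square law. arXiv:1910.08693.

Cho, I.-K., N. Williams, T. J. Sargent. 2002. Escaping Nash inflation. *Review of Economic Studies* 69(1).

den Boer, A. V., B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60(3).

Kannan, S., J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. 2018. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS* 31.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5).

Keskin, N. B., A. Zeevi. 2018. On incomplete learning and certainty-equivalence control. *Operations Research* 66(4).

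Khasminskii, R. Z. 1967. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory of Probability and Its Applications* 12(1).

Lai, T. L., H. Robbins. 1982. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3(1).

Liu, Z. 2026. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Qiang, S., M. Bayati. 2016. Dynamic pricing with demand covariates. arXiv:1604.07463.

Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.
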